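\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Combined Decode-Forward and Layered Noisy Network Coding Without Message Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the rate region of Zhong and Vu for the finite-alphabet two-way relay channel, which combines decode-forward (DF) with layered noisy network coding (LNNC). We prove the whole region, after correcting two misprints in its statement, and show by example that both corrections are necessary. No message is split. In each block the relay decodes a new random hash of each message, and each user decodes once, at the end. One estimate then covers both the DF and the LNNC contributions. The proof needs no sliding-window decoding, two-layer covering lemma, Markov lemma or Fourier-Motzkin elimination.
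\end{abstract}

\section{Introduction}
In van der Meulen's relay channel \cite{vdm}, a third terminal assists the transmission from a source to a destination. Cover and El Gamal \cite{ceg} show that the relay can do so by decode-forward (DF), by compress-forward, or by both at once. Lim, Kim, El Gamal and Chung \cite{nnc} extend compress-forward to networks through noisy network coding (NNC), in which one long message is sent in every block and the compression indices need not be recovered. Ramalingam and Wang \cite{rw} add partial DF to NNC by splitting the message. Lee and Chung \cite{lc} instead keep the message whole and let the relays decode covering indices chosen by the source. Their bound is for single-source multicast, and is derived from a general coding theorem \cite{unified} followed by Fourier-Motzkin elimination.

In the two-way relay channel (TWRC), each of two users is both a source and a destination. Rankov and Wittneben \cite{rankov} give a coherent DF scheme for it, and Xie \cite{xie} gives a DF scheme based on binning. Layered NNC (LNNC) \cite{lnnc} offers a coarse description of the relay's observation to both users and a refinement to one of them. Zhong and Vu \cite[Theorem 2]{zv} combine these three schemes. Their proof splits each message into three parts and gives each user two decoders. It arrives at nineteen inequalities in eight rates, which are reduced by Fourier-Motzkin elimination. For the two-layer covering step and the error analysis of the private messages it refers to \cite{lnnc}. We know of no other proof of this theorem.

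In this paper, we prove the theorem, with two misprints corrected, using unsplit messages, one decoder per user and three directly chosen rate parameters. The only tool is an elementary lemma on likelihood ratios, which we prove. The main step is to let the relay decode \emph{independent random hashes} of the messages. A wrong message has the right hash in a block only by chance. This chance enters the NNC union bound as one more factor, and that factor supplies the DF rate.

Several ingredients are borrowed. Message repetition and the factorization of the union bound over blocks come from \cite{nnc}, and the superposition structure comes from \cite{lnnc,zv}. The closest precedent for an unsplit message is \cite{lc}; compared with it, hashing removes the covering step at the source and the initialization blocks. Abu Al Haija, Zhong and Vu \cite{azv} already use one common index for both DF strategies. We compress by rejection sampling, as in \cite{hjmr}; the use of a randomized encoder to avoid the Markov lemma appears in \cite{scp}.

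\section{Channel Models}

\subsection{Discrete memoryless relay channels}
All alphabets are finite and logarithms are binary. A TWRC is a memoryless channel $p(y_1,y_2,y_r|x_1,x_2,x_r)$. User $k\in\{1,2\}$ holds a uniform message $M_k$, and the two messages are independent. At time $i$, user $k$ sends a function of $(M_k,Y_k^{i-1})$ and the relay sends a function of $Y_r^{i-1}$. Each user estimates the other's message from its own message and its channel outputs. A pair $(R_1,R_2)$ is achievable if, for every $\eta>0$, there are codes with rates at least $R_k-\eta$ and error probability tending to zero. The one-way relay channel $p(y,y_r|x,x_r)$ is the case in which one user only sends and the other only receives.

\subsection{Typicality and sampling}
A tuple of $n$-sequences is \emph{typical} for a pmf $p$ if its empirical pmf lies between $(1-\epsilon)p$ and $(1+\epsilon)p$ \cite{egk}. Subtuples of a typical tuple are typical, and an i.i.d.\ tuple is typical with probability tending to one. A word is \emph{drawn from} $p(z|f)$ if its law given $f^n$ is $\prod_i p(z_i|f_i)$. Part (a) below is the standard joint typicality bound, and part (b) is rejection sampling.

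\begin{lem}\label{lem}
Let $(F,G,Z)\sim p$, let $I=I(Z;G|F)$, and let $\delta>0$.

(a) If $\epsilon$ is small enough, then for any fixed $(f^n,g^n)$, a word drawn from $p(z|f)$ is typical with $(f^n,g^n)$ with probability at most $2^{-n(I-\delta)}$.

(b) Let $(F^n,G^n)$ be i.i.d., and given this pair let $Z^n(1),\dots,Z^n(N)$ be drawn independently from $p(z|f)$, where $N\ge 2^{n(I+\delta)}$. A randomized rule that sees the pair and the list can select an index $T$ so that the law of $(F^n,G^n,Z^n(T))$ is within total variation distance $o(1)$ of the i.i.d.\ law as $n\to\infty$.
\end{lem}

\begin{proof}
Put $\lambda=\prod_i p(z_i|f_i,g_i)/p(z_i|f_i)$.

(a) We may assume that $(f^n,g^n)$ is typical. The mean of $\lambda$ is at most $1$, and for small $\epsilon$ every typical triple has $\lambda\ge2^{n(I-\delta)}$. Apply Markov's inequality.

(b) Scan the list, accepting a word with probability $n\lambda/N$ if $\lambda\le N/n$ and rejecting it otherwise. Let $T$ be the first accepted index, or $1$ if there is none. Given $(f^n,g^n)$, let $\mu$ be the probability of $\{\lambda\le N/n\}$ under the target law $\prod_i p(z_i|f_i,g_i)$. Each trial succeeds with probability $n\mu/N$, and an accepted word has the target law conditioned on $\{\lambda\le N/n\}$. The distance from the target law is therefore at most $1-\mu+e^{-n\mu}$. Under the i.i.d.\ law, $n^{-1}\log\lambda\to I$ in probability, so $\mu\to1$ in probability.
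\end{proof}

\section{Two-way Relay Channel}
In this section, we state and prove the rate region. Each user sends its whole message in every block, superimposed on the hashes of that message for the previous and current blocks. The relay decodes the two current hashes and describes its observation by a binary string. It forwards the hashes and the string in the next block. At the end, user 1 searches over whole strings, while user 2 searches only over their prefixes.

The auxiliary variables $U_k,V_k$ of \cite{zv} enter the region only as a pair, so we write
\[
A_k=(U_k,V_k),\qquad S=(W_1,A_1,W_2,A_2,V_r).
\]
The admissible distributions of \cite{zv} are then those of the form
\begin{equation}\label{pmf}
p(w_1,a_1,x_1)\,p(w_2,a_2,x_2)\,p(v_r,u_r,x_r|w_1,w_2)\,
p(y_1,y_2,y_r|x_1,x_2,x_r)\,p(\tilde y_r,\hat y_r|s,u_r,x_r,y_r).
\end{equation}
We keep the numbering of \cite{zv} for the quantities that appear in the region:
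\begin{align*}
I_1&=I(\tilde Y_r;X_r,Y_r|S,U_r),\\
I_2&=I_1+I(\hat Y_r;Y_r|S,U_r,X_r,\tilde Y_r),\\
I_5&=I(A_1;Y_r|W_1,W_2,V_r,A_2),\\
I_6&=I(A_2;Y_r|W_1,W_2,V_r,A_1),\\
I_{10}&=I(A_1,A_2;Y_r|W_1,W_2,V_r),\\
I_{12}&=I(W_1,A_1,V_r;Y_2|W_2,A_2,X_2),\\
I_{14}&=I(W_2,A_2,V_r;Y_1|W_1,A_1,X_1),\\
I_{15}&=I(X_1,U_r;Y_2|S,X_2)+I(\tilde Y_r;X_1,X_2,Y_2|S,U_r),\\
I_{16}&=I(X_1;\tilde Y_r,Y_2|S,X_2,U_r),\\
I_{17}&=I(X_2,X_r;Y_1|S,X_1)+I(\tilde Y_r;X_1,X_2,X_r,Y_1|S,U_r)
+I(\hat Y_r;X_1,X_2,Y_1|S,U_r,X_r,\tilde Y_r),\\
I_{18}&=I(X_2,X_r;Y_1,\tilde Y_r|S,X_1,U_r)+I(\hat Y_r;X_1,X_2,Y_1|S,U_r,X_r,\tilde Y_r),\\
I_{19}&=I(X_2;\tilde Y_r,\hat Y_r,Y_1|S,X_1,U_r,X_r).
\end{align*}
We also abbreviate
\begin{gather*}
\alpha_1=\min\{I_5,I_{12}\},\qquad \alpha_2=\min\{I_6,I_{14}\},\\
\beta_1=\min\{I_{15}-I_1,I_{16}\},\qquad
\beta_2=\min\{I_{17}-I_2,I_{19}\},\qquad
\beta_0=I_{15}+I_{18}-I_2.
\end{gather*}

The statement below differs from the printed one in two symbols. The bound on $R_1$ in \cite{zv} has $I_5-I_1$ in place of $I_{15}-I_1$, and the $\tilde Y_r$ term of $I_{17}$ there has $Y_2$ in place of $Y_1$. Section~\ref{sec:ex} shows that the theorem is false if either misprint is kept.

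\begin{thm}[Zhong and Vu {\cite[Theorem 2]{zv}}, misprints corrected]\label{main}
For a discrete memoryless TWRC, let $\mathcal R_1$ be the set of nonnegative pairs $(R_1,R_2)$ that satisfy
\begin{align}
R_k&\le\alpha_k+\beta_k,\qquad k=1,2,\label{single}\\
R_1+R_2&\le\min\{\alpha_1+\alpha_2+\beta_0,\ I_{10}+\beta_0,\ I_{10}+\beta_1+\beta_2\},\label{sum}\\
2R_1+R_2&\le\alpha_1+\beta_1+I_{10}+\beta_0\label{extra}
\end{align}
for some distribution \eqref{pmf}. Then $\mathcal R_1$ is achievable, with user 2 using only the common layer $(U_r,\tilde Y_r)$ and user 1 using both layers. The set $\mathcal R_2$ obtained by exchanging the users is also achievable, and so is the convex hull of $\mathcal R_1\cup\mathcal R_2$.
\end{thm}

\begin{proof}
By symmetry and time sharing, it suffices to treat one distribution \eqref{pmf} and one pair that satisfies \eqref{single} and \eqref{sum}.

\subsubsection{Choice of parameters}
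We choose two hash rates $c_1,c_2$ and a suffix rate $\rho$. By \eqref{single}, the box $(R_k-\beta_k)^+\le c_k\le\alpha_k$, $k=1,2$, is nonempty. At its lower corner $c_1+c_2\le I_{10}$. This follows from the last bound in \eqref{sum} if both coordinates are positive, and from $\alpha_k\le I_{10}$ otherwise. Hence the box contains a point with
\[
c_1+c_2=\min\{\alpha_1+\alpha_2,I_{10}\}.
\]
Put $r_k=R_k-c_k$. Then $r_k\le\beta_k$, and $r_1+r_2\le\beta_0$ by the first two bounds in \eqref{sum}. Let $\rho=(r_1+I_2-I_{15})^+$. Then $0\le\rho\le I_2-I_1$, and
\begin{equation}\label{par}
R_1\le c_1+\min\{I_{16},\,I_{15}-I_2+\rho\},\qquad
R_2\le c_2+\min\{I_{19},\,I_{18}-\rho,\,I_{17}-I_2\}.
\end{equation}
Only $r_2\le I_{18}-\rho$ needs comment. If $\rho>0$, it is the inequality $r_1+r_2\le\beta_0$. If $\rho=0$, it holds because $I_{19}\le I_{18}$ by the chain rule.

\subsubsection{Codebook generation}
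Fix $\delta>0$, an integer $b>1+(I_2+R_1+R_2)/\delta$, and an $\epsilon$ small enough for the finitely many uses of Lemma~\ref{lem}(a) below. There are $b$ blocks of length $n$, and $n\to\infty$.
\begin{itemize}
\item User $k$ has $\lceil2^{nb(R_k-10\delta)}\rceil$ messages. For each message $m_k$ and each $j\in[1:b]$, independently draw a \emph{hash} $h_{k,j}(m_k)$, uniform on $\lceil2^{n(c_k-2\delta)}\rceil$ values. Set $h_{k,0}\equiv1$.
\item A \emph{description} is a binary string $q=(t,l)$, where $t$ has $\lceil n(I_1+\delta)\rceil$ bits and $l$ has $\lceil n(I_2-I_1+\delta)\rceil$ bits. Its \emph{prefix} $\bar q$ omits the last $\lfloor n\rho\rfloor$ bits. Since $\rho\le I_2-I_1$, the prefix contains $t$.
\item Each block has an independent codebook. Its labels involve \emph{old} indices $h=(h_1,h_2)$ and $q$, and \emph{new} indices $h'=(h_1',h_2')$ and $q'=(t',l')$. For every value of the labels, draw by superposition
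\begin{align*}
w_k^n(h_k)&\text{ from }p(w_k),&
u_r^n(h,\bar q)&\text{ from }p(u_r|w_1,w_2,v_r),\\
a_k^n(h_k'|h_k)&\text{ from }p(a_k|w_k),&
x_r^n(h,q)&\text{ from }p(x_r|w_1,w_2,v_r,u_r),\\
x_k^n(m_k,h_k'|h_k)&\text{ from }p(x_k|w_k,a_k),&
\tilde y_r^n(h',t'|h,\bar q)&\text{ from }p(\tilde y_r|s,u_r),\\
v_r^n(h)&\text{ from }p(v_r|w_1,w_2),&
\hat y_r^n(h',q'|h,q)&\text{ from }p(\hat y_r|s,u_r,x_r,\tilde y_r).
\end{align*}
The label of a word determines the words on which it is superimposed.
\end{itemize}

\subsubsection{Encoding}
In block $j$, the old indices are the hashes $h_{k,j-1}(m_k)$ and the relay's previous description $q_{j-1}$, with $q_0$ fixed. The new indices are the hashes $h_{k,j}(m_k)$ and the description $q_j$ chosen at the end of the block. User $k$ sends the corresponding word $x_k^n$. The relay sends the corresponding word $x_r^n$, using its estimates of the old hashes.

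\subsubsection{Relay decoding}
After block $j$, the relay looks for the unique $h'$ that makes $(s^n,y_r^n)$ typical. It then selects $t_j$, and afterwards $l_j$, by Lemma~\ref{lem}(b) with
\[
(F,G,Z)=\big((S,U_r),(X_r,Y_r),\tilde Y_r\big)
\quad\text{and}\quad
(F,G,Z)=\big((S,U_r,X_r,\tilde Y_r),Y_r,\hat Y_r\big).
\]

In the analysis, we count a wrong hash decision as an error but let the relay continue with the true hashes. This system agrees with the real one until such an error occurs.

The codebook of block $j$ is independent of the messages, the hashes and $q_{j-1}$. So the true words $s^n,x_1^n,x_2^n,u_r^n,x_r^n$ and the channel outputs are i.i.d.\ according to \eqref{pmf}. Each selection, together with its list, acts as a channel from $(F^n,G^n)$ to $Z^n$. Replace the first of these channels, and then the second, by the memoryless channel $p(z|f,g)$. By Lemma~\ref{lem}(b) this changes the joint law by $o(1)$, and the result is i.i.d.\ according to \eqref{pmf}. Hence the true words and the outputs are typical in all $b$ blocks with probability tending to one.

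A word $a_k^n$ with a wrong new hash is independent, given $w_k^n$, of the rest of the relay's test. By Lemma~\ref{lem}(a), the probability that some wrong $h'$ passes in a given block is at most
\[
2^{n(c_1-I_5-\delta)}+2^{n(c_2-I_6-\delta)}+2^{n(c_1+c_2-I_{10}-3\delta)}\le3\cdot2^{-n\delta}.
\]

\subsubsection{User decoding}
After block $b$, user 2 accepts $m_1$ if there are prefixes $d_1,\dots,d_b$ such that
\[
(s^n,x_1^n,x_2^n,u_r^n,\tilde y_r^n,y_2^n)\ \text{is typical in every block }j\in[2:b].
\]
User 1 accepts $m_2$ if there are descriptions $d_1,\dots,d_b$ such that
\[
(s^n,x_1^n,x_2^n,u_r^n,x_r^n,\tilde y_r^n,\hat y_r^n,y_1^n)\ \text{is typical in every block }j\in[2:b].
\]
The labels in block $j$ are formed from the tested message, the user's own message, their hashes, the old string $d_{j-1}$ and the new string $d_j$. Each user outputs the accepted message if it is unique. We have shown that the true messages are accepted with probability tending to one, so it remains to exclude wrong ones.

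Call a word \emph{live} if the message and old indices that occur in its label are the true ones for its block; its new indices may be arbitrary. Call all other words \emph{fresh}. The transmission, including the relay's selections, consults only live words, and live words are superimposed only on live words. We may therefore generate the experiment in three stages:
\begin{itemize}
\item the true messages and their hashes, followed block by block by the live words, the outputs and $q_j$;
\item the hashes of the wrong messages;
\item the fresh words.
\end{itemize}
Condition on the first stage. Fix a wrong message $m_k$ and, for the moment, its hashes and the strings $d_1,\dots,d_b$. Which of the words tested in block $j$ are fresh depends only on the old hash $h_{k,j-1}(m_k)$ and the old string $d_{j-1}$. The cases are as follows; the last two columns are explained below.

\begin{center}
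\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l|l|l|l}
$k$&old hash&old string&groups of fresh words&$J$&$\omega$\\ \hline
1&right&right&$X_1$&$I_{16}$&$-c_1$\\
1&right&wrong&$(X_1,U_r);\ \tilde Y_r$&$I_{15}$&$I_2-\rho-c_1$\\
1&wrong&any&$(W_1,A_1,V_r);\ (X_1,U_r);\ \tilde Y_r$&$I_{12}+I_{15}$&$I_2-\rho$\\ \hline
2&right&right&$X_2$&$I_{19}$&$-c_2$\\
2&right&wrong, prefix right&$(X_2,X_r);\ \hat Y_r$&$I_{18}$&$\rho-c_2$\\
2&right&prefix wrong&$(X_2,U_r,X_r);\ \tilde Y_r;\ \hat Y_r$&$I_{17}$&$I_2-c_2$\\
2&wrong&any&$(W_2,A_2,V_r);\ (X_2,U_r,X_r);\ \tilde Y_r;\ \hat Y_r$&$I_{14}+I_{17}$&$I_2$
\end{tabular}
\end{center}

Draw the groups in the order shown. Apply Lemma~\ref{lem}(a) to each group $Z$, taking for $(F,G)$ the part of the tested tuple generated so far. By \eqref{pmf}, the successive groups are drawn from $p(z|f)$ for the successive terms $I(Z;G|F)$ in the definition of $J$. (The group $(X_2,U_r,X_r)$ gives $I(X_2,U_r,X_r;Y_1|S,X_1)$, which is at least the first term of $I_{17}$.) In the third row, for example, the groups are drawn from
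\[
p(w_1,a_1,v_r|w_2,a_2,x_2),\qquad p(x_1,u_r|s,x_2),\qquad p(\tilde y_r|s,u_r),
\]
and they give $I_{12}$ and the two terms of $I_{15}$. There are at most four groups, so block $j$ passes with probability at most
\[
\pi_j\big(h_{k,j-1}(m_k),d_{j-1}\big):=2^{-n(J-4\delta)}.
\]

Now average over the old hash and sum over the old string. The hash is right with probability at most $2^{-n(c_k-2\delta)}$. For large $n$ there are at most $2^{n(I_2+3\delta)}$ descriptions, at most $2^{n(I_2-\rho+3\delta)}$ prefixes, and at most $2^{n\rho}$ descriptions with a given prefix. So the expected number of old strings in a row is at most $2^{n(\omega+5\delta)}$. By \eqref{par}, together with $c_1\le I_{12}$ and $c_2\le I_{14}$, every row has $J-\omega\ge R_k$. Thus
\begin{equation}\label{key}
\mathsf E\sum_d\pi_j\big(h_{k,j-1}(m_k),d\big)\le4\cdot2^{-n(R_k-9\delta)}.
\end{equation}

The fresh words of different blocks are conditionally independent, and the hashes of $m_k$ are independent. The union bound over strings therefore factors:
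\begin{align*}
\mathsf P\{m_k\text{ is accepted}\}
&\le\mathsf E\sum_{d_1,\dots,d_b}\prod_{j=2}^b\pi_j\big(h_{k,j-1}(m_k),d_{j-1}\big)\\
&=\sum_{d_b}\prod_{j=2}^b\mathsf E\sum_d\pi_j\big(h_{k,j-1}(m_k),d\big)
\le2^{n(I_2+3\delta)}\big(4\cdot2^{-n(R_k-9\delta)}\big)^{b-1}.
\end{align*}
There are at most $2^{nb(R_k-10\delta)}$ wrong messages. The probability that any of them is accepted is thus at most $4^b\,2^{n(I_2+R_k-b\delta)}$, which tends to zero by the choice of $b$.

The error probability, averaged over the hashes, the codebooks and the relay's coins, tends to zero. Fixing a good realization of these gives deterministic codes with rates at least $R_k-10\delta$, and $\delta$ is arbitrary.
\end{proof}

\begin{rem}
The numbers $r_k=R_k-c_k$ play the role of private rates, but no message has rate $r_k$ and they may be negative. Distributions with a negative $\beta_0$, $\beta_1$ or $\beta_2$ therefore need no separate argument. Inequality \eqref{extra} was not used: it is the sum of \eqref{single} for $k=1$ and the second bound in \eqref{sum}.
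\end{rem}

\begin{rem}\label{own}
The relay knows its own input and can add $x_r^n$ to its test for $h'$. By \eqref{pmf}, $(A_1,A_2)$ is independent of $X_r$ given $(W_1,W_2,V_r)$, so Lemma~\ref{lem}(a) applies with $X_r$ added to $F$. Theorem~\ref{main} thus remains true, with the same proof, when $I_5$, $I_6$ and $I_{10}$ are also conditioned on $X_r$.
\end{rem}

\section{One-way Relay Channel}
Silencing one user gives a rate of the familiar partial decode-compress-forward type; compare \cite[Theorem 7]{ceg} and \cite{lc}.

\begin{cor}\label{oneway}
For a discrete memoryless one-way relay channel, a rate $R\ge0$ is achievable if
\begin{align*}
R\le{}&\min\{I(U;Y_r|W,X_r),\ I(U,W;Y)\}\\
&+\min\{I(X;Y,\hat Y_r|U,W,X_r),\ I(X,X_r;Y|U,W)-I(\hat Y_r;Y_r|U,W,X,X_r,Y)\}
\end{align*}
for some distribution $p(w,u,x)p(x_r|w)p(y,y_r|x,x_r)p(\hat y_r|u,w,x_r,y_r)$.
\end{cor}

\begin{proof}
Use Remark~\ref{own} with $(W_2,A_2,X_2,Y_1)=(W,U,X,Y)$, and with $W_1,A_1,X_1,Y_2,V_r,U_r,\tilde Y_r$ constant. Then $\alpha_1=\beta_1=0$, $I_{10}\ge\alpha_2$ and $\beta_0=I_{17}-I_2\ge\beta_2$. So $(0,R)$ is achievable whenever $R\le\alpha_2+\beta_2$. This is the stated bound, because $\hat Y_r$ is independent of $(X,Y)$ given $(U,W,X_r,Y_r)$.
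\end{proof}

\begin{rem}
The one-way result \cite[Theorem 1]{zv}, in which $W$ is called $U_r$, has $I(U;Y|W,X_r)+I(W;Y)$ in place of $I(U,W;Y)$. That version is false in general. Let $U,D,X_r$ be independent uniform bits, and let $X=Y_r=(U,D)$, $Y=U\oplus X_r$ and $\hat Y_r=D$, with $W$ constant. Both minima then equal $1$, which would give rate $2$ through a binary output.
\end{rem}

\section{Examples}\label{sec:ex}
We now show that the two corrections in Theorem~\ref{main} are necessary. The examples play no part in its proof.

\subsection{The bound on $R_1$}
Let $X_1=(U_1,D)$ be three uniform bits, two in $U_1$ and one in $D$, and let $X_r$ be an independent uniform bit. Let $Y_r=X_1$ and $Y_1=X_r$, with $X_2$ and $Y_2$ constant. Take $\tilde Y_r=D$ and all remaining auxiliary variables constant. Under either reading of $I_{17}$,
\[
I_1=I_2=I_{15}=I_{16}=I_{18}=1,\qquad I_5=I_{10}=I_{17}=2,\qquad I_6=I_{12}=I_{14}=I_{19}=0.
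\]
With $I_5-I_1$ in the bound on $R_1$, the region contains $(1,0)$. This pair is not achievable, since user 2 observes nothing.

\subsection{The output in $I_{17}$}
Let $X_2$ have two bits and $X_r$ one bit, and let $X_1$ be constant. The noise $Z$ is uniform on $\{0,1\}^2$, and $Z'$ is $Z$ erased independently with probability $1/2$. The outputs are $Y_r=Y_2=X_2\oplus Z$ and $Y_1=(X_r,Z')$. Take independent uniform inputs, $\tilde Y_r=Y_r$, and all other auxiliary variables constant. Then
\[
I_1=I_2=I_{15}=I_{18}=2,\qquad I_{19}=1,\qquad \alpha_1=\alpha_2=I_{10}=I_{16}=0.
\]
With $Y_2$ in its definition, $I_{17}=3$. The region then contains $(0,1)$ once the first misprint is corrected.

However, for any code of length $n$, the sequence $Y_r^n$ is independent of $M_2$, and hence so is $X_r^n$. The erasure pattern is independent of $(M_2,X_r^n,Z^n)$. Therefore
\[
I(M_2;Y_1^n)\le I(M_2,X_r^n;Z'^{\,n})
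\le\sum_{i=1}^n I(M_2,X_r^n,Z^{i-1};Z_i')
=\tfrac12 I(M_2,X_r^n;Z^n)\le\tfrac12H(X_r^n)\le\tfrac n2 .
\]
Since $M_1$ is independent of $(M_2,Y_1^n)$, Fano's inequality gives $R_2\le1/2$.

\section{Conclusion}
We have proved the combined DF-LNNC region of Zhong and Vu for finite alphabets, with two necessary corrections to its statement. When the relay decodes independent hashes of the messages, the users have no common messages to recover. Their error analysis reduces to the one-block estimate \eqref{key}, and the region follows from a direct choice of two hash rates and one suffix rate.

\end{document}
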